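# On the Expressive Power of Matrix Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix cone programs of Ding, Sun and Toh are built from symmetric cones and the epigraphs of five norms on real matrices. We determine when one of these epigraphs has an exact representation, with auxiliary variables, by finitely many copies of the other building blocks. For each $m\ge2$, the spectral norm cones of $m\times n$ matrices, $n=m,m+1,\ldots$, form a chain of strictly increasing expressive power. Its first member is equivalent to the semidefinite cone of order $m$, and every member is strictly weaker than the semidefinite cone of order $m+1$. The nuclear norm cones form a second such chain. Apart from their first members, the two chains are incomparable. In particular, infinitely many classes of matrix cone programming lie between second order cone programming and semidefinite programming with $3\times3$ blocks. We also find the exact position of every Ky Fan $k$-norm cone in this hierarchy.

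**Key Words:** matrix cones, conic lifts, spectral norm, nuclear norm, Ky Fan norms

**AMS subject classifications:** 90C22, 90C25, 52A20, 14P10

## 1 Introduction

We first recall the cones under study, and then ask which of them can replace which others.

All matrices are real, and the number of rows never exceeds the number of columns. The spectral norm cone and its dual, the nuclear norm cone, are

$$\mathcal K_{m,n}:=\{(t,X)\in\mathbb R\times\mathbb R^{m\times n}\mid t\ge\|X\|_2\},\qquad \mathcal K^*_{m,n}=\{(t,X)\mid t\ge\|X\|_*\}.$$

Matrix cone programming (MCP), introduced by Ding, Sun and Toh [7], minimizes a linear function subject to $\mathcal Ax\in b+\mathcal Q\times\mathcal K$. Here $\mathcal Q$ is the product of $\{0\}$ and a symmetric cone, and $\mathcal K$ is a product of epigraphs of Frobenius, $l_\infty$, $l_1$, spectral and nuclear norms. We call $\mathcal Q\times\mathcal K$ an *MCP cone*. Its *factors* are polyhedral cones, irreducible symmetric cones, and spectral or nuclear norm cones.

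For closed convex cones $C$ and $K$, write $C\lesssim K$ if

$$C=\pi(K^N\cap L)$$

for some integer $N$, affine subspace $L$ and linear map $\pi$. Thus a constraint over $C$ can be rewritten exactly using finitely many constraints over $K$. This relation is transitive. We write $C\sim K$ if it holds in both directions, and $C<K$ if $C\lesssim K$ but $K\not\lesssim C$. Our question is when a norm cone satisfies $C\lesssim\mathcal Q\times\mathcal K$. Here are three instances.

**Matrix norm approximation.** The case $m\ll n$ is singled out in [7]. For $m=1$, a long second order cone constraint splits into three-dimensional ones [3]. For $m\ge2$, can a wide spectral norm constraint be split into narrower ones?

**Matrix completion.** By Moreau's decomposition, the metric projectors over $\mathcal K_{m,n}$ and $\mathcal K^*_{m,n}$ determine each other. Can nuclear norm constraints also be modelled by spectral norm constraints with the same number of rows?

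**Semidefinite constraints.** The cone $\mathcal K_{m,n}$ can be represented by copies of the semidefinite cone $\mathcal S^{m+1}_+$. The converse holds for $m=1$ and $n\ge2$. Does it hold for $m\ge2$ if $n$ is large?

The closest earlier results concern the size of the blocks in a representation. Fawzi [9] proved $\mathcal S^2_+<\mathcal S^3_+$, and Averkov [2] proved $\mathcal S^m_+<\mathcal S^{m+1}_+$ for all $m$. Saunderson [16] extended their obstruction to products of arbitrary cones with short chains of faces. These results cannot settle our three instances, because the longest chains of faces of $\mathcal K_{m,n}$, $\mathcal K^*_{m,n}$ and $\mathcal S^{m+1}_+$ all have the same length. Bounds on the total size of a representation, as in [15, 17], address a different question, since $N$ is unrestricted here. For recent computational work with these norm cones, see [6].

All three questions have a negative answer. We prove the following for every $m\ge2$.

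- There are two infinite chains,
$$\mathcal S^m_+\sim\mathcal K_{m,m}<\mathcal K_{m,m+1}<\mathcal K_{m,m+2}<\cdots<\mathcal S^{m+1}_+,$$
$$\mathcal S^m_+\sim\mathcal K^*_{m,m}<\mathcal K^*_{m,m+1}<\mathcal K^*_{m,m+2}<\cdots<\mathcal S^{m+1}_+.$$
- If $n,q>m$, neither of $\mathcal K_{m,n}$ and $\mathcal K^*_{m,q}$ can represent the other.
- An MCP cone represents $\mathcal K_{m,n}$ or $\mathcal K^*_{m,n}$ only if one of its factors already does.
- For $1\le k<m\le n$, the Ky Fan $k$-norm cone of $m\times n$ matrices is equivalent to $\mathcal K_{m-k+1,n-k+1}$ if $2k\le m$, and to $\mathcal S^{k+1}_+$ if $2k>m$.

We start from the factorization theorem of Gouveia, Parrilo and Thomas [11]. As in the work of Scheiderer [18] and Fawzi [10], we choose the factors semialgebraically and differentiate them at a generic point. The new step is a rigidity statement for maps that preserve complementarity between extreme rays of the spectral and nuclear norm cones. It is similar in spirit to the rigidity of maps between Shilov boundaries [14], but its proof needs only first derivatives of these maps.

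Section 2 collects preliminary facts. Section 3 gives the representations by semidefinite blocks. Section 4 contains the obstruction and the classification, and Section 5 treats the Ky Fan norms. We conclude in Section 6. Three auxiliary lemmas are proved in the Appendix.

We use the following notation.

- $\mathcal X_{m,n}:=\{X\in\mathbb R^{m\times n}\mid XX^T=I_m\}$.
- $\mathcal N_{m,n}$ is the set of pairs $x=(u,v)$ of unit vectors in $\mathbb R^m\times\mathbb R^n$.
- The *height* of a cone is the largest number of strict inclusions in a chain of nonempty faces.
- The dual of a face is taken within the span of that face.

## 2 Preliminaries

### 2.1 Generators and faces

By the singular value decomposition, $\mathcal K_{m,n}$ is generated by the points $(1,X)$ with $X\in\mathcal X_{m,n}$, and $\mathcal K^*_{m,n}$ by the points $(2,-2uv^T)$ with $(u,v)\in\mathcal N_{m,n}$. Their inner product is

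$$s_{m,n}(X,x):=2-2u^TXv=\|X^Tu-v\|^2. \tag{1}$$

**Lemma 2.1** *The cones $\mathcal K_{m,n}$ and $\mathcal K^*_{m,n}$ have height $m+1$, and $\mathcal K^*_{m,n}$ has a face isomorphic to $\mathcal S^m_+$.*

**Proof.** Every proper face lies in a face exposed by a generator of the dual cone. The face of $\mathcal K_{m,n}$ on which $t=u^TXv$ consists of the points $(t,tuv^T+X')$ with $u^TX'=0$, $X'v=0$ and $\|X'\|_2\le t$. It is isomorphic to $\mathcal K_{m-1,n-1}$, or to $\mathbb R_+$ if $m=1$. Induction gives the first height. By (1), the face of $\mathcal K^*_{m,n}$ exposed by $(1,X)$ is $\{(\operatorname{Tr}P,-PX)\mid P\in\mathcal S^m_+\}$, which has height $m$. □

An irreducible symmetric cone of rank $r$ has height $r$ [12, Theorem 14]. By the classification in [8], it is semialgebraic and has $\mathcal S^r_+$ as a linear section.

### 2.2 Factorizations

A function on $\Omega\times\Omega'$ *factors through* $K$ if it is a finite sum of terms $\langle A(\omega),B(\omega')\rangle$ with $A(\omega)\in K$ and $B(\omega')\in K^*$. No continuity is required.

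Let $C$ be a closed, pointed, full-dimensional convex cone. Suppose that $C$ is generated by $\{c(\omega)\}_{\omega\in\Omega}$ and $C^*$ by $\{d(\omega')\}_{\omega'\in\Omega'}$. We call $\langle c(\omega),d(\omega')\rangle$ a *slack function* of $C$.

We use two standard facts of real algebraic geometry [5]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a real algebraic manifold is smooth on a dense open subset. The next result is the form of the theorem in [11] that we need.

**Proposition 2.1** *(i) If a slack function of $C$ factors through $K$, then $C\lesssim K$.*

*(ii) If $C=\pi((K_1\times\cdots\times K_N)\cap L)$, there are faces $\mathcal F_i$ of $K_i$ and maps $A_i:\Omega\to\mathcal F_i$, $B_i:\Omega'\to\mathcal F_i^*$ such that*

$$\langle c(\omega),d(\omega')\rangle=\sum_i\langle A_i(\omega),B_i(\omega')\rangle .$$

*If $c$, $d$ and the $K_i$ are semialgebraic, these maps can be chosen semialgebraic.*

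**Proof.** (i) Collect the terms into maps $A:\Omega\to K^N$ and $B:\Omega'\to(K^*)^N$. Let $L$ be the space of all $z$ for which some $y$ satisfies $\langle y,d(\omega')\rangle=\langle z,B(\omega')\rangle$ for every $\omega'$. This $y=:\pi(z)$ is unique and linear in $z$. The convex cone $\pi(K^N\cap L)$ lies in $C^{**}=C$ and contains every $c(\omega)$.

(ii) Let $\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_N$ be the smallest face containing the intersection with $L$. Then $L$ meets the relative interior of $\mathcal F$. Choose $A(\omega)\in\mathcal F\cap L$ with $\pi(A(\omega))=c(\omega)$. The minimum of $\langle\pi(z),d(\omega')\rangle$ over $\mathcal F\cap L$ is zero. Conic duality gives $B(\omega')\in\mathcal F^*$ with $\langle\pi(z),d(\omega')\rangle=\langle z,B(\omega')\rangle$ on $\mathcal F\cap L$. In the semialgebraic case, both choices are selections from semialgebraic families. □

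Every face of $\mathcal S^r_+$ is isomorphic to some $\mathcal S^j_+$ with $j\le r$. Proposition 2.1 therefore gives the known fact that $C\lesssim\mathcal S^r_+$ implies $C^*\lesssim\mathcal S^r_+$.

## 3 Representations by semidefinite blocks

Padding with zeros shows that $\mathcal K_{m,n}\lesssim\mathcal K_{p,q}$ and $\mathcal K^*_{m,n}\lesssim\mathcal K^*_{p,q}$ whenever $m\le p$ and $n\le q$. The upper bound below is an instance of chordal decomposition [1].

**Proposition 3.1** *For $C=\mathcal K_{m,n}$ and $C=\mathcal K^*_{m,n}$, we have $\mathcal S^m_+\lesssim C\lesssim\mathcal S^{m+1}_+$.*

**Proof.** The lower bounds follow from Lemma 2.1 and the identity $\mathcal S^m_+=\{tI-X\mid X=X^T,\ \|X\|_2\le t\}$.

Let $x_j$ be the columns of $X$. By Schur complements, $\|X\|_2\le t$ holds if and only if there are symmetric matrices $W_j$ with

$$\begin{bmatrix}W_j&x_j\\x_j^T&t\end{bmatrix}\succeq0\quad(j=1,\ldots,n),\qquad\sum_jW_j=tI.$$

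The upper bound for $\mathcal K^*_{m,n}$ follows by duality. □

For square matrices, the extra row and column are unnecessary. Let $\mathcal D$ be the set of $m\times m$ diagonal matrices with diagonal entries $\pm1$. The following formula was suggested by the spinor description of orthogonal matrices used in [17]. Sign matrices play a related role for Cayley transforms [13].

**Proposition 3.2** *For $X\in\mathbb R^{m\times m}$, we have $\|X\|_2\le t$ if and only if there are $P_D\in\mathcal S^m_+$, $D\in\mathcal D$, with*

$$\sum_DP_D=tI,\qquad\sum_DDP_DD=tI,\qquad\sum_DP_DD=X. \tag{2}$$

*Consequently, $\mathcal K_{m,m}\sim\mathcal K^*_{m,m}\sim\mathcal S^m_+$.*

**Proof.** If (2) holds, then

$$\begin{bmatrix}tI&X\\X^T&tI\end{bmatrix}=\sum_D[I\ \ D]^TP_D[I\ \ D]\succeq0,$$

so $\|X\|_2\le t$.

For the converse, it suffices to treat $t=1$ and orthogonal $X$. Let $\mathcal D_X:=\{D\in\mathcal D\mid\det(-XD)=-1\}$. Define

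$$P_D:=2^{1-m}\operatorname{adj}(I-XD)\quad\text{for }D\in\mathcal D_X,$$

and $P_D:=0$ otherwise. For $D\in\mathcal D_X$, the orthogonal matrix $XD$ fixes a unit vector $a$. If $R$ is its restriction to $a^\perp$, then $\operatorname{adj}(I-XD)=\det(I-R)\,aa^T\succeq0$. Moreover $P_D(I-XD)=0$, that is, $P_DD=P_DX$.

The entries of $\operatorname{adj}(I-XD)$ are multi-affine polynomials of degree at most $m-1$ in the diagonal entries of $D$. The set $\mathcal D_X$ prescribes only the product of these $m$ signs. Every nonconstant monomial that occurs therefore averages to zero on $\mathcal D_X$, and $\sum_DP_D=I$. It follows that $\sum_DP_DD=X$ and $\sum_DDP_DD=X^TX=I$.

The last assertion follows from Proposition 3.1 and duality. □

## 4 Representations by the spectral and nuclear norm cones

Fix $2\le m<n$, and drop these subscripts from $\mathcal X$, $\mathcal N$ and $s$. The zero set of $s$ is the manifold

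$$\mathcal I:=\{(X,(u,v))\in\mathcal X\times\mathcal N\mid v=X^Tu\}.$$

For $X\in\mathcal X$ and unit vectors $a\in\mathbb R^m$ and $w\in\ker X$, define the curve

$$X_{a,w}(\tau):=X+a\big((\cos\tau-1)X^Ta+(\sin\tau)w\big)^T\in\mathcal X. \tag{3}$$

Its velocity at $\tau=0$ is $aw^T$. It satisfies $X_{a,w}(\tau)^Tb=X^Tb$ whenever $b\perp a$.

Let $f\ge0$ be a smooth function on an open subset of $\mathcal X\times\mathcal N$ that vanishes on $\mathcal I$. At a point $(X,x)\in\mathcal I$, with $x=(u,v)$, let $H_f$ be the quadratic term of its Taylor expansion. This form is positive semidefinite and vanishes on the tangent space of $\mathcal I$. It is therefore unchanged when a tangent vector of $\mathcal I$ is added to its argument. For a unit vector $w\in\ker X$, put

$$\kappa_f(X,x,w):=H_f\big(0,(0,w)\big).$$

This quantity is continuous in $(X,x,w)$ and additive in $f$, and $\kappa_s=1$ by (1). By (3), the vector $(aw^T,(0,\langle a,u\rangle w))$ is tangent to $\mathcal I$. Hence

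$$H_f(aw^T,0)=\langle a,u\rangle^2\,\kappa_f(X,x,w)\qquad\forall\,a\in\mathbb R^m. \tag{4}$$

In the next three lemmas, fix $(\bar X,\bar x)\in\mathcal I$, with $\bar x=(\bar u,\bar v)$, and a unit vector $\bar w\in\ker\bar X$. A function $f$ as above, defined near $(\bar X,\bar x)$, is called *active* if $\kappa_f(\bar X,\bar x,\bar w)>0$. For a unit vector $u$, write $x_u:=(u,\bar X^Tu)$. If $f$ is active, then $\kappa_f(\bar X,x_u,\bar w)>0$ for all $u$ near $\bar u$.

**Lemma 4.1** *Let $f(X,x)=\langle A(X),B(x)\rangle$ be active, where $A$ takes values in a closed convex cone $\mathcal F$ and $B$ takes values in $\mathcal F^*$. Then both cones have height at least $m+1$.*

**Proof.** Choose a basis of unit vectors $u_1,\ldots,u_m$ near $\bar u$, and unit vectors $a_i$ orthogonal to all $u_j$ with $j\ne i$. Put $x_j:=x_{u_j}$ and $X_i:=\bar X_{a_i,\bar w}(\tau)$ for a small $\tau>0$. For $i\ne j$ we have $(X_i,x_j)\in\mathcal I$. By (4), $f(X_i,x_i)>0$.

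Put $X_{m+1}:=\bar X$. Since $f$ is active, there is $x_{m+1}$ near $\bar x$ with $f(\bar X,x_{m+1})>0$. The matrix $(f(X_i,x_j))$ of order $m+1$ is then upper triangular with positive diagonal. Intersecting $\mathcal F$ successively with $B(x_1)^\perp,\ldots,B(x_{m+1})^\perp$ gives $m+1$ strict inclusions of faces. For $\mathcal F^*$, use $A(X_{m+1})^\perp,\ldots,A(X_1)^\perp$. □

The next lemma is what separates the spectral norm from the nuclear norm.

**Lemma 4.2** *Let $q\ge m$, and let $\Psi$ and $\psi$ be smooth maps with values in $\mathcal X_{m,q}$ and $\mathcal N_{m,q}$, respectively. Then $f(X,x)=s_{m,q}(\Psi(x),\psi(X))$ is not active.*

**Proof.** Suppose that it is. Write $\psi=(\psi_1,\psi_2)$, and define linear maps on $\mathbb R^m$ by $M_ia:=\psi_i'(\bar X)(a\bar w^T)$. By (1) and (4), for all $u$ in a neighborhood $U$ of $\bar u$ in the unit sphere,

$$\|\Psi(x_u)^TM_1a-M_2a\|^2=\kappa(u)\langle a,u\rangle^2\quad\forall\,a\in\mathbb R^m,\qquad\text{where }\kappa(u)>0. \tag{5}$$

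Since $\Psi(x_u)^T$ is an isometry, $\|M_1a\|=\|M_2a\|$ whenever $a$ is orthogonal to some $u\in U$. As $m\ge2$, these vectors $a$ form a set with nonempty interior. Thus $\|M_1a\|=\|M_2a\|$ for every $a$.

The range of $M_1$ lies in $\psi_1(\bar X)^\perp$, which has dimension $m-1$. Hence $M_1a=0$ for some $a\ne0$, and then also $M_2a=0$. By (5), this $a$ is orthogonal to all of $U$, which is impossible. □

The third lemma shows that the number of columns cannot decrease.

**Lemma 4.3** *Let $q\ge m$, and let $\Phi$ and $\phi$ be smooth maps with values in $\mathcal X_{m,q}$ and $\mathcal N_{m,q}$, respectively. If $f(X,x)=s_{m,q}(\Phi(X),\phi(x))$ is active, then $q\ge n$.*

**Proof.** Let $J=(J_1,J_2):=\phi'(\bar x)$. This linear map is defined on $\bar u^\perp\times\bar v^\perp$. The ranks of $J_1$ and $J_2$ are at most $m-1$ and $q-1$.

Let $\mathcal W$ be a small open neighborhood of $\bar X$ in $\{X\in\mathcal X\mid X^T\bar u=\bar v\}$. By continuity, each $X\in\mathcal W$ has a unit vector $w_X\in\ker X$ with $\kappa_f(X,\bar x,w_X)>0$. Put

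$$T_X:=\{(a,X^Ta)\mid a\perp\bar u\},\qquad\dim T_X=m-1.$$

At $(X,\bar x)$ we have $H_f(0,\xi)=\|\Phi(X)^TJ_1\xi-J_2\xi\|^2$. This vanishes for $\xi\in T_X$, because $(0,\xi)$ is tangent to $\mathcal I$. It is positive for $\xi=(0,w_X)$. Therefore

$$\|J_1\xi\|=\|J_2\xi\|\quad\forall\,\xi\in T_X,\qquad J(0,w_X)\notin J(T_X). \tag{6}$$

Consider the quadric $\|a\|^2=\|b\|^2$ in $\bar u^\perp\times\bar v^\perp$. Positive scalings and orthogonal transformations of the two components act transitively on its nonzero points. Those close to the identity carry $T_{\bar X}$ to some $T_X$ with $X\in\mathcal W$. So $\bigcup_{X\in\mathcal W}T_X$ contains a nonempty open piece of the smooth part of the quadric. The form $\|a\|^2-\|b\|^2$ is indefinite of rank $m+n-2\ge3$. It is thus irreducible, and it divides every polynomial vanishing on such a piece. By (6), there is $\lambda\in\mathbb R$ with

$$\|J_1(a,b)\|^2-\|J_2(a,b)\|^2=\lambda\big(\|a\|^2-\|b\|^2\big)\qquad\forall\,(a,b)\in\bar u^\perp\times\bar v^\perp.$$

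*Case 1: $\lambda>0$.* Then $J_2$ is injective on $\{0\}\times\bar v^\perp$. Hence $n-1\le q-1$, as claimed.

*Case 2: $\lambda<0$.* Then $J_1$ is injective on $\{0\}\times\bar v^\perp$, contrary to $n>m$.

*Case 3: $\lambda=0$.* Then $\ker J=\ker J_1$, so $\operatorname{rank}J\le m-1$. Choose $X\in\mathcal W$ that maximizes $\dim J(T_X)$. By (6), this dimension is at most $m-2$. Hence $J(a,X^Ta)=0$ for some unit vector $a\perp\bar u$.

For small $\tau$, the matrix $X(\tau):=X_{a,w_X}(\tau)$ belongs to $\mathcal W$. The space $T_{X(\tau)}$ contains $(b,X^Tb)$ for all $b\perp a,\bar u$, so $J(T_{X(\tau)})\supseteq J(T_X)$. In addition, $J(T_{X(\tau)})$ contains

$$J(a,X(\tau)^Ta)=\tau J(0,w_X)+O(\tau^2).$$

By (6), this vector lies outside $J(T_X)$ for small $\tau\ne0$. This contradicts the choice of $X$. □

**Theorem 4.1** *Let $2\le m<n$. Let $K$ be a finite product of cones, each of which is*

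*(a) a closed convex semialgebraic cone of height at most $m$, or*

*(b) $\mathcal K_{m,q}$ with $m\le q<n$, or*

*(c) $\mathcal K^*_{m,q}$ with any $q\ge m$.*

*Then $\mathcal K_{m,n}\not\lesssim K$. The same holds with the spectral and nuclear norm cones interchanged throughout.*

**Proof.** Suppose that a representation exists in either setting. Proposition 2.1 gives

$$s(X,x)=\sum_i\langle A_i(X),B_i(x)\rangle$$

with semialgebraic maps. By Lemma 2.1, proper faces of the cones in (b) and (c) have height at most $m$. In both settings, each term is therefore of one of three kinds:

1. $A_i$ and $B_i$ take values in mutually dual cones, one of which has height at most $m$;
2. $A_i(X)\in\mathcal K^*_{m,q}$ and $B_i(x)\in\mathcal K_{m,q}$;
3. $A_i(X)\in\mathcal K_{m,q}$ and $B_i(x)\in\mathcal K^*_{m,q}$, with $q<n$.

In terms of the last two kinds, expand $A_i$ and $B_i$ in the generators of Section 2.1, using Carathéodory's theorem and semialgebraic selection. These terms become finite sums of functions

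$$\alpha(X)\beta(x)\,s_{m,q}(\Psi(x),\psi(X))\qquad\text{and}\qquad\alpha(X)\beta(x)\,s_{m,q}(\Phi(X),\phi(x)), \tag{7}$$

respectively, where $\alpha,\beta\ge0$ and all maps are semialgebraic. Every summand of $s$ is nonnegative and so vanishes on $\mathcal I$.

The finitely many maps involved are smooth on dense open subsets of $\mathcal X$ and $\mathcal N$. The group $O(m)\times O(n)$ preserves $\mathcal I$ and acts transitively on $\mathcal X$ and on $\mathcal N$. Both projections from $\mathcal I$ are therefore open. Hence there is $(\bar X,\bar x)\in\mathcal I$ near which all the maps are smooth.

Choose a unit vector $\bar w\in\ker\bar X$. Since $\kappa_s=1$, some summand $f$ is active. By Lemma 4.1, it has one of the forms (7). By activity and (4), neither $f(\bar X,\cdot)$ nor $f(\cdot,\bar x)$ is identically zero. Thus $\alpha(\bar X)\beta(\bar x)>0$, and $f/(\alpha\beta)$ is active. This contradicts Lemma 4.2 or Lemma 4.3. □

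We can now answer the question of Section 1.

**Theorem 4.2** *Let $K$ be an MCP cone.*

*(i) For $2\le m<n$, we have $\mathcal K_{m,n}\lesssim K$ if and only if some factor of $K$ is*

- *an irreducible symmetric cone of rank greater than $m$, or*
- *a spectral or nuclear norm cone with more than $m$ rows, or*
- *$\mathcal K_{m,q}$ with $q\ge n$.*

*The criterion for $\mathcal K^*_{m,n}$ is the same, with $\mathcal K^*_{m,q}$ in the last item.*

*(ii) For $m\ge3$, the equivalent cones $\mathcal K_{m,m}$, $\mathcal K^*_{m,m}$ and $\mathcal S^m_+$ can be represented by $K$ if and only if some factor is an irreducible symmetric cone of rank at least $m$, or a spectral or nuclear norm cone with at least $m$ rows. For $m=2$, the condition is that $K$ is not polyhedral.*

**Proof.** Sufficiency follows from Section 3 and the facts on symmetric cones in Section 2.1.

For necessity in (i), replace the polyhedral factors by products of rays. If no listed factor occurs, then Theorem 4.1 applies, by Lemma 2.1.

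If the condition in (ii) fails for $m\ge3$, then (i) gives $\mathcal K_{m-1,n}\not\lesssim K$ for large $n$. Since $\mathcal K_{m-1,n}\lesssim\mathcal S^m_+$, it follows that $\mathcal S^m_+\not\lesssim K$. Finally, a polyhedral cone represents only polyhedral cones, while every non-polyhedral factor represents $\mathcal S^2_+\cong\mathcal K_{1,2}$. □

The remaining norm cones of [7] are polyhedral or are second order cones equivalent to $\mathcal S^2_+$, so Theorem 4.2 settles all cases. It contains the first three claims of Section 1. It also lists the resulting classes of problems.

**Corollary 4.1** *Consider the non-polyhedral MCP cones whose symmetric factors are rays, second order cones or real semidefinite cones. Each is equivalent to exactly one cone*

$$\mathcal K_{m,n_1}\times\mathcal K^*_{m,n_2},\qquad m\ge2,\quad n_1,n_2\ge m.$$

*The cone with parameters $(m,n_1,n_2)$ can be represented by the one with parameters $(p,q_1,q_2)$ if and only if either $m<p$, or $m=p$, $n_1\le q_1$ and $n_2\le q_2$.*

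**Proof.** Discard the polyhedral factors. By Section 3, each other factor is equivalent to a spectral or nuclear norm cone with at least two rows. Let $m$ be the largest number of rows. The factors with fewer rows can be represented by $\mathcal S^m_+\sim\mathcal K_{m,m}\sim\mathcal K^*_{m,m}$. Let $n_1$ and $n_2$ be the largest numbers of columns among the spectral and the nuclear factors with $m$ rows, taking the value $m$ if there are none. This gives the normal form. The order relation, and with it uniqueness, follows from Theorem 4.2. □

**Remark 1** These separations concern exact representations. For symmetric $W$ and $\varepsilon>0$, the constraint $\|[\,tI-\frac{\varepsilon^2}{2}W\ \ \varepsilon y\,]\|_2\le t$ is equivalent to

$$t\ge0,\qquad tW\succeq yy^T+\tfrac{\varepsilon^2}{4}W^2.$$

As $\varepsilon\downarrow0$, these sets of triples $(W,y,t)$ increase inside $\mathcal S^{m+1}_+$ and exhaust its interior. Thus one copy of $\mathcal K_{m,m+1}$ approximates $\mathcal S^{m+1}_+$ arbitrarily well, although for $m\ge2$ no finite number of copies represents it.

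## 5 The epigraph of the Ky Fan $k$-norm

Let $\mathcal K^{(k)}_{m,n}$ be the epigraph of $\|\cdot\|_{(k)}$, the sum of the $k$ largest singular values. The study of this cone is proposed at the end of [7]. We show that it is equivalent to one of the cones already classified.

We construct its factorization locally, using two elementary facts.

- **(F1)** An interior point of the closed convex cone generated by a set $\mathcal G$ is a positive combination of finitely many elements of $\mathcal G$ that span the space.
- **(F2)** Suppose that a subspace, a finite spanning set of it, and a vector in it vary continuously. Then any expansion of the vector at one parameter value extends to a continuous expansion nearby. In particular, positive coefficients stay positive.

For (F1), subtract from the point a small multiple of the sum of a basis chosen from $\mathcal G$. For (F2), use the continuity of the pseudoinverse at constant rank.

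Call a function *separable* if it is a finite sum of products $a(\omega)b(\omega')$ of continuous real functions. Local arguments like the following were used by Scheiderer [19] for second order cones.

**Lemma 5.1** *(i) Let $\Omega$ and $\Omega'$ be compact metric spaces. If $f$ factors through $K$ near every point of $\Omega\times\Omega'$, then $f$ factors through $K$.*

*(ii) If $f$ factors through $K$ near a point, and $\gamma$ is separable and positive at that point, then $\gamma f$ factors through $K$ near that point.*

**Proof.** See the Appendix. □

A space $V$ with a symmetric bilinear form $[\cdot,\cdot]$ has *type* $(p,q)$, where $1\le p\le q$, if it is isometric to $\mathbb R^p\times\mathbb R^q$ with $[x,x]=\|v\|^2-\|u\|^2$. Write $W^\circ$ for the orthogonal complement of a subspace $W$ under this form. A vector or subspace is *isotropic* if the form vanishes on it. The maximal isotropic subspaces are

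$$E_X:=\{(u,X^Tu)\mid u\in\mathbb R^p\},\qquad X\in\mathcal X_{p,q}.$$

For such a subspace $E$, every isotropic vector of $E^\circ$ lies in $E$.

Let $M(E)$ be the space of quadratic forms on $V$ whose kernel contains $E$ and whose restriction to $E^\circ$ is a multiple of $[x,x]$. It varies continuously with $E$. Call $G\in M(E)$ *definite* if it is positive semidefinite with kernel exactly $E$. The definite forms are open in $M(E)$. An example is $G_X(u,v):=\|X^Tu-v\|^2\in M(E_X)$.

**Lemma 5.2** *Let $V$ have type $(p,q)$. Let $E(\omega)$ be a continuous family of maximal isotropic subspaces, $G(\omega)\in M(E(\omega))$ a continuous family of definite forms, and $z(\omega')$ a family of isotropic vectors. Then $G(\omega)(z(\omega'))$ factors through $\mathcal K_{p,q}$ near every point.*

**Lemma 5.3** *Let $E_0$ be maximal isotropic, and let $F_0$ be a proper subspace of $E_0$. Consider continuous families of positive semidefinite forms $G(E)\in M(E)$, defined for $E$ near $E_0$, with $\ker G(E)=E+\Lambda$. Here $\Lambda$ is a maximal isotropic subspace, fixed for each family, with $\Lambda\cap F_0=\{0\}$. The closed convex cone generated by the values $G(E_0)$ contains every definite form in $M(E_0)$.*

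Both lemmas are proved in the Appendix.

**Theorem 5.1** *For $1\le k<m\le n$,*

$$\mathcal K^{(k)}_{m,n}\ \sim\ \mathcal S^{k+1}_+\times\mathcal K_{m-k+1,\,n-k+1}.$$

*This cone is equivalent to $\mathcal K_{m-k+1,n-k+1}$ if $2k\le m$, and to $\mathcal S^{k+1}_+$ if $2k>m$.*

**Proof.** The last sentence follows from Proposition 3.1. Let $\mathcal Y$ be the set of $m\times n$ matrices with $k$ singular values equal to one and the rest zero. The standard formulas [4, Chapter IV]

$$\|Z\|_{(k)}=\max_{Y\in\mathcal Y}\langle Z,Y\rangle=\min_{Z=Z_1+Z_2}\big(\|Z_1\|_*+k\|Z_2\|_2\big)$$

show that $\mathcal K^{(k)}_{m,n}$ is generated by the points $(1,uv^T)$ and $(k,X)$, and its dual by the points $(2,-2Y)$. Here $(u,v)\in\mathcal N_{m,n}$, $X\in\mathcal X_{m,n}$ and $Y\in\mathcal Y$. The slack function consists of the two parts

$$\sigma_1(x,Y)=2-2u^TYv,\qquad\sigma_2(X,Y)=2k-2\langle X,Y\rangle.$$

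Take $v=u$ and $Y=I_{k+1}-yy^T$ for unit vectors $u,y\in\mathbb R^{k+1}$, padded with zeros. Then $\sigma_1=2\langle u,y\rangle^2$, which is a slack function of $\mathcal S^{k+1}_+$. Next take $X=\operatorname{diag}(I_{k-1},X')$ and $Y=\operatorname{diag}(I_{k-1},uv^T)$. Then $\sigma_2$ becomes $s_{m-k+1,n-k+1}$. By Proposition 2.1(i), $\mathcal K^{(k)}_{m,n}$ represents both factors.

For the converse, by Proposition 2.1(i) and Lemma 5.1(i), it suffices to factor $\sigma_1$ and $\sigma_2$ locally. Work in $V=\mathbb R^m\times\mathbb R^n$, and let $F_Y:=\{(u,Y^Tu)\mid u\in\operatorname{range}Y\}$. This is an isotropic subspace of dimension $k$.

*Step 1: $\sigma_1$ factors locally through $\mathcal S^{k+1}_+$.* On $\mathcal N_{m,n}$, the function $\sigma_1$ agrees with the quadratic form $\Gamma_Y(x):=\|u\|^2+\|v\|^2-2u^TYv$. This form is positive semidefinite with kernel $F_Y$. Fix $Y_0$. By (F1), $\Gamma_{Y_0}$ is a positive combination of squares $g_j^2$ of linear forms vanishing on $F_{Y_0}$, and these squares span the quadratic forms on $V/F_{Y_0}$.

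Choose a $k$-dimensional space $W$ of linear forms that restricts isomorphically onto the dual space of $F_{Y_0}$. For $Y$ near $Y_0$, let $g_j(Y)$ be the unique element of $g_j+W$ that vanishes on $F_Y$. By (F2), $\Gamma_Y$ is a positive combination of the $g_j(Y)^2$. Each $g_j(Y)$ stays in a fixed space of dimension at most $k+1$. Hence $g_j(Y)(x)^2$ factors through $\mathcal S^{k+1}_+$.

*Step 2: an expansion of $\sigma_2$.* Near a point where $\sigma_2>0$, apply Lemma 5.1(ii) with $f=1$. It remains to work near a zero $(X_0,Y_0)$. There $F_0:=F_{Y_0}$ is a proper subspace of $E_0:=E_{X_0}$.

For an orthonormal basis $u_1,\ldots,u_k$ of the range of $Y$, put $x_r:=(u_r,Y^Tu_r)$ and $\Theta_Y:=\sum_rx_rx_r^T$. The matrix $\Theta_Y$ is continuous in $Y$ and positive semidefinite with range $F_Y$. Identifying quadratic forms with symmetric matrices, we have $\sigma_2=\langle G_X,\Theta_Y\rangle$.

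By Lemma 5.3, (F1) and (F2), there are finitely many maximal isotropic subspaces $\Lambda_i$, with $\Lambda_i\cap F_0=\{0\}$, and continuous positive semidefinite forms $G_i(X)$ spanning $M(E_X)$, such that

$$\ker G_i(X)=E_X+\Lambda_i,\qquad G_X=\sum_ia_i(X)G_i(X),\qquad a_i>0.$$

By (F1), $\Theta_{Y_0}$ is a positive combination of matrices $z_jz_j^T$, with $0\ne z_j\in F_0$, that span the symmetric matrices with range in $F_0$.

Since $F_0$ is isotropic, $F_0\cap\Lambda_i^\circ=F_0\cap\Lambda_i=\{0\}$. So the bilinear form maps $\Lambda_i$ onto the dual space of $F_0$. Choose a $(k-1)$-dimensional subspace $\ell_{ij}\subseteq\Lambda_i$ that is mapped isomorphically onto the annihilator of $z_j$. Then

$$F_0\cap\ell_{ij}^\circ=\mathbb Rz_j,\qquad\ell_{ij}\cap E_0^\circ\subseteq\ell_{ij}\cap F_0^\circ=\{0\}.$$

For $(X,Y)$ near $(X_0,Y_0)$, we still have $\ell_{ij}\cap E_X^\circ=\{0\}$. Likewise, $F_Y\cap\ell_{ij}^\circ$ is spanned by a continuous vector $z_{ij}(Y)$ with $z_{ij}(Y_0)=z_j$. For each $i$, (F2) gives $\Theta_Y=\sum_jb_{ij}(Y)z_{ij}(Y)z_{ij}(Y)^T$ with $b_{ij}>0$. Hence

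$$\sigma_2=\sum_{i,j}a_ib_{ij}\,t_{ij},\qquad t_{ij}:=G_i(X)(z_{ij}(Y)). \tag{8}$$

The same expansion, without the sign conditions, applies to any continuous form in $M(E_X)$ and any continuous symmetric matrix with range in $F_Y$. Their inner product is thus a combination of the $t_{ij}$ with separable coefficients.

*Step 3: passing to smaller spaces.* Let $e_1(X),\ldots,e_{m-k+1}(X)$ be a continuous basis of $E_X\cap\ell_{ij}^\circ$. Put

$$R_{ij}(X):=\sum_r[\,\cdot\,,e_r(X)]^2\in M(E_X),\qquad r_{ij}:=R_{ij}(X)(z_{ij}(Y)).$$

We claim that, for every constant $\mu>0$, the function $t_{ij}+\mu r_{ij}$ factors locally through $\mathcal K_{m-k+1,n-k+1}$.

Drop the indices and write $E=E_X$. Since $\Lambda\cap E^\circ\subseteq E$, the positive semidefinite form $G+\mu R$ has kernel

$$(E+\Lambda)\cap(E^\circ+\ell)=E+\ell.$$

It therefore induces a form on $V':=\ell^\circ/\ell$, a space of type $(m-k+1,n-k+1)$. The kernel of the induced form is the image $E'$ of $E\cap\ell^\circ$, which is maximal isotropic in $V'$. The complement $E'^\circ$ is the image of $E^\circ\cap\ell^\circ$, and there the form is a multiple of $[x,x]$. So the induced form is a definite element of $M(E')$. As $z_{ij}(Y)$ is isotropic and lies in $\ell^\circ$, Lemma 5.2 proves the claim.

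*Step 4: conclusion.* By the observation after (8), $\sum r_{ij}=\sum c_{ij}t_{ij}$ with separable $c_{ij}$. For a small $\varepsilon>0$, every $\gamma_{ij}:=a_ib_{ij}-\varepsilon c_{ij}$ is positive at $(X_0,Y_0)$, and

$$\sigma_2=\sum_{i,j}(\gamma_{ij}t_{ij}+\varepsilon r_{ij}).$$

Each summand can be written as

$$\gamma t+\varepsilon r=\frac{\gamma-\delta\varepsilon}{1-\delta^2}\,(t+\delta r)+\frac{\varepsilon-\delta\gamma}{1-\delta^2}\,(\delta t+r).$$

For a small $\delta>0$, both coefficients are separable and positive at $(X_0,Y_0)$. Step 3 and Lemma 5.1(ii) complete the proof. □

## 6 Conclusions

We have determined which MCP cones can represent a given real spectral, nuclear or Ky Fan norm cone exactly. For nonsquare matrices with at least two rows, the expressive power of a spectral or nuclear norm cone determines the norm and both dimensions. The rectangular cones of [7] thus give classes of problems that differ from every class obtained by bounding the order of real semidefinite blocks.

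We have not tried to minimize the number of cones in a representation, and the number in (2) is exponential. The complex, quaternionic and octonionic semidefinite cones were treated only as representing cones. Their own positions, and those of the norm cones of complex matrices, are not determined here.

## References

[1] Agler, J., Helton, J.W., McCullough, S. and Rodman, L.: *Positive semidefinite matrices with a given sparsity pattern*, Linear Algebra and its Applications 107 (1988) 101–149.

[2] Averkov, G.: *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM Journal on Applied Algebra and Geometry 3 (2019) 128–151.

[3] Ben-Tal, A. and Nemirovski, A.: *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research 26 (2001) 193–205.

[4] Bhatia, R.: *Matrix Analysis*, Springer, New York, 1997.

[5] Bochnak, J., Coste, M. and Roy, M.-F.: *Real Algebraic Geometry*, Springer, Berlin, 1998.

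[6] Cederberg, D. and Boyd, S.: *Projections onto spectral matrix cones*, Preprint, arXiv:2511.01089, 2025.

[7] Ding, C., Sun, D.F. and Toh, K.C.: *An introduction to a class of matrix cone programming*, Mathematical Programming 144 (2014) 141–179.

[8] Faraut, J. and Korányi, A.: *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

[9] Fawzi, H.: *On representing the positive semidefinite cone using the second-order cone*, Mathematical Programming 175 (2019) 109–118.

[10] Fawzi, H.: *The set of separable states has no finite semidefinite representation except in dimension 3×2*, Communications in Mathematical Physics 386 (2021) 1319–1335.

[11] Gouveia, J., Parrilo, P.A. and Thomas, R.R.: *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research 38 (2013) 248–264.

[12] Ito, M. and Lourenço, B.F.: *A bound on the Carathéodory number*, Linear Algebra and its Applications 532 (2017) 347–363.

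[13] Kahan, W.: *Is there a small skew Cayley transform with zero diagonal?*, Linear Algebra and its Applications 417 (2006) 335–341.

[14] Kim, S.-Y. and Zaitsev, D.: *Rigidity of CR maps between Shilov boundaries of bounded symmetric domains*, Inventiones Mathematicae 193 (2013) 409–437.

[15] Li, G. and Shu, K.: *Bounds on the semidefinite programming complexity of the Euclidean ball*, Preprint, arXiv:2609.21089, 2026.

[16] Saunderson, J.: *Limitations on the expressive power of convex cones without long chains of faces*, SIAM Journal on Optimization 30 (2020) 1033–1047.

[17] Saunderson, J., Parrilo, P.A. and Willsky, A.S.: *Semidefinite descriptions of the convex hull of rotation matrices*, SIAM Journal on Optimization 25 (2015) 1314–1343.

[18] Scheiderer, C.: *Spectrahedral shadows*, SIAM Journal on Applied Algebra and Geometry 2 (2018) 26–44.

[19] Scheiderer, C.: *Second-order cone representation for convex sets in the plane*, SIAM Journal on Applied Algebra and Geometry 5 (2021) 114–139.

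## 7 Appendix

**Proof of Lemma 5.1.** (i) By the Lebesgue number lemma, $\Omega$ and $\Omega'$ have finite partitions such that $f$ factors on each product of two parts. Extend the maps in these factorizations by zero, and add the results.

(ii) Write $\gamma=\langle a(\omega),b(\omega')\rangle$ with continuous vector-valued maps, and let $(\omega_0,\omega_0')$ be the given point. The vector $a(\omega_0)$ lies in the open half-space $\{g\mid\langle g,b(\omega_0')\rangle>0\}$. By (F1) and (F2), $a(\omega)=\sum_jc_j(\omega)g_j$ near $\omega_0$, with $c_j>0$ and fixed vectors $g_j$ in this half-space. Thus $\gamma=\sum_jc_j(\omega)\langle g_j,b(\omega')\rangle$ is locally a sum of products of positive functions of the separate variables. These can be absorbed into the factorization of $f$. □

For the remaining proofs, fix a maximal isotropic subspace $E_0$. Choose coordinates $x=(e,h,y)\in\mathbb R^p\times\mathbb R^{q-p}\times\mathbb R^p$ in which

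$$[x,x]=2e^Ty+\|h\|^2,\qquad E_0=\{h=0,\ y=0\},\qquad E_0^\circ=\{y=0\}.$$

Completing the square shows that the definite forms in $M(E_0)$ are exactly

$$c\big(\|h+Ty\|^2+\|Sy\|^2\big),\qquad c>0,\quad T\in\mathbb R^{(q-p)\times p},\quad S\in\mathbb R^{p\times p}\text{ invertible}. \tag{9}$$

**Proof of Lemma 5.2.** Identify $V$ with $\mathbb R^p\times\mathbb R^q$, and write $G_E$ for $G_X$ when $E=E_X$. For isotropic $(u,v)$,

$$G_X(u,v)=\big\langle(1,X),\,2(\|u\|^2,-uv^T)\big\rangle,$$

and the two vectors lie in $\mathcal K_{p,q}$ and $\mathcal K^*_{p,q}$. Hence $G_{\theta E(\omega)}(\theta z(\omega'))$ factors through $\mathcal K_{p,q}$ for every fixed isometry $\theta$ of $V$. The form $G_{\theta E}\circ\theta$ belongs to $M(E)$ and is continuous in $E$.

Fix $\omega_0$ and put $E_0:=E(\omega_0)$. The map

$$(e,h,y)\mapsto\big(S^{-T}(e-T^Th-\tfrac12T^TTy),\ h+Ty,\ Sy\big)$$

is an isometry preserving $E_0$. It pulls $\|h\|^2+\|y\|^2$ back to the form (9) with $c=1$. So the isometries preserving $E_0$ act transitively on the definite forms, up to positive multiples. Every definite form in $M(E_0)$ is therefore a positive multiple of some $G_{\theta E_0}\circ\theta$. By (F1) and (F2), for $\omega$ near $\omega_0$, the form $G(\omega)$ is a positive combination of forms $G_{\theta_jE(\omega)}\circ\theta_j$ with finitely many fixed $\theta_j$. □

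**Proof of Lemma 5.3.** *Case 1: $q>p$.* For any $T$, the subspace

$$\Lambda:=\{(-\tfrac12T^TTy,\,-Ty,\,y)\mid y\in\mathbb R^p\}$$

is maximal isotropic and meets $E_0$ only in $0$. For $E$ near $E_0$, the space $E+\Lambda$ has type $(p,p)$, so the form is positive definite on $(E+\Lambda)^\circ$. Let $\Pi_E$ be the projection onto $(E+\Lambda)^\circ$ along $E+\Lambda$. Then $G(E)(x):=[\Pi_Ex,\Pi_Ex]$ is a family of the required kind.

We have $G(E_0)=\|h+Ty\|^2$, because the two forms have the same kernel $E_0+\Lambda$ and agree on $E_0^\circ$. For a unit vector $h_0$ and any $b\in\mathbb R^p$,

$$\varepsilon^2\|h+\varepsilon^{-1}h_0b^Ty\|^2\to(b^Ty)^2\qquad\text{as }\varepsilon\to0.$$

So the closed convex cone in question contains all the forms (9).

*Case 2: $q=p$.* For $g\in E_0\setminus F_0$, regarded as a vector in $\mathbb R^p$, put $\Lambda:=\{(e,y)\mid e\in\mathbb Rg,\ g^Ty=0\}$. This subspace is maximal isotropic, with $\Lambda\cap E_0=\mathbb Rg$ and $\Lambda\cap F_0=\{0\}$.

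For orthogonal $X$ and $Q$, we have $\dim(E_X\cap E_Q)=\dim\ker(I-XQ^T)$. This dimension is upper semicontinuous, and its parity is determined by $\det(XQ^T)$. Hence $E\cap\Lambda$ remains a line for $E$ near $E_0$. Let $g(E)$ span it continuously, with $g(E_0)=g$. Then $G(E):=[\,\cdot\,,g(E)]^2$ has kernel $(E\cap\Lambda)^\circ=E+\Lambda$, and $G(E_0)=(g^Ty)^2$. Since $E_0\setminus F_0$ is dense in $E_0$, the closed convex cone generated by these squares contains all the forms (9). □
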